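# Recognizing finite max-type functions from their ε-jets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebken's second-order $\varepsilon$-jet collects the Taylor polynomials of a nonsmooth function in an $\varepsilon$-ball. Their maximum approximates the function with a cubic error, provided that the function is a maximum of finitely many smooth functions. We ask whether such a representation can, conversely, be detected in the jets. For semialgebraic functions, we show that the cubic error estimate is equivalent to being a finite maximum of $C^{2,1}$ functions. In dimension at least three, the analogue for the class $C^{q,\alpha}$ holds precisely when $q+\alpha$ is an odd integer. For general functions on $\mathbb R^n$, we characterize piecewise smooth and finite max-type functions of every finite order by means of a pigeonhole condition: among any $m+1$ jets, two are compatible in the sense of Whitney. Under this condition, $(n+1)(m-1)+1$ selection functions suffice, and the order $nm$ cannot be improved.

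## 1 Introduction

Fast methods in nonsmooth optimization are often analyzed under the assumption that the objective $f:\mathbb R^n\to\mathbb R$ is the maximum of finitely many smooth *selection functions*. A black-box method is not given these functions. What it can evaluate are derivatives of $f$ itself. Gebken [1] organized this information into the *second-order $\varepsilon$-jet* $\mathcal J^2_\varepsilon f(x)$, the set of second-order Taylor expansions of $f$, and their limits, based in the ball $B_\varepsilon(x)$. He used the maximum of these expansions as a model and proved that its error is $O(\varepsilon^3)$ for finite max-type functions ([1], Lemma 7). Gebken and Ulbrich [2, 3] obtained superlinear convergence from related models of any order $q$. Their error estimate covers infinite maxima, but it uses the derivatives of a fixed representation, which need not be those of $f$. Their bound on the number of null steps is the number of selection functions ([2], Lemma 4.1).

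These results start from a representation and draw conclusions about Taylor expansions. We ask for the reverse direction. *Is the cubic error estimate peculiar to finite max-type functions? More generally, do the jets reveal whether finitely many selection functions exist, and how many are needed?*

For infinite families of selection functions, intrinsic descriptions are classical. Rockafellar [5] described the lower-$C^2$ functions, Spingarn [6] described the lower-$C^1$ functions, and Duda and Zajíček [7] treated general moduli of continuity. For finite families, we are only aware of necessary conditions, such as those in [4], Section 4, in [8], and in [1], Lemma 4. The case of a single function is the extension theorem of Whitney and Glaeser [9, 10]. The finiteness principles in [11, 12] also produce a single function. They assume that every small subset of the data is consistent, whereas in our problem only some pair in each small subset is.

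We prove the following results.

- Suppose that among any $m+1$ jets of $f$, two satisfy Whitney's compatibility condition. Then $f$ is a continuous selection of $(n+1)(m-1)+1$ smooth functions. If the error estimate holds as well, then $f$ is the maximum of that many smooth functions. Both conditions are necessary (Theorem 5). This characterizes piecewise $C^q$ functions and finite maxima of $C^q$ functions for every $q\ge1$ (Corollary 6).
- For $n\ge7$, as many as $\lfloor m/2\rfloor\lfloor (n+2)/3\rfloor$ selection functions may be needed (Theorem 7).
- For semialgebraic $f$, the cubic error estimate alone forces $f$ to be a finite maximum of $C^{2,1}$ functions. The same is true for the error $O(\varepsilon^{q+1})$ at every even order $q$ (Theorem 8). It is false at every odd order and for every fractional exponent (Theorem 9).
- A semialgebraic function is piecewise $C^q$ if and only if its jets are locally bounded and its $0$-jets are finite (Theorem 10).

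The main step is to sort the jets into few mutually compatible classes (Theorem 3). For scalar Lipschitz data, incompatibility comes from a partial order, and Mirsky's theorem [13] yields $m$ classes. Theorem 7 shows that this fails for jets. Our argument borrows two standard tools, namely shifted grids as in [14] and a property of graphs without induced four-vertex paths [15]. The semialgebraic results rest on the quasiconvex decomposition of Kurdyka and Parusiński [16].

Section 2 fixes the notation. Section 3 treats general functions, and Section 4 treats semialgebraic and, more generally, definable functions. Section 5 lists open questions.

## 2 Preliminaries

Fix an integer $q\ge1$ and let $p:=q+1$. We write $B_\varepsilon(x)$ for the closed Euclidean ball and $T_yg$ for the Taylor polynomial of order $q$ of $g$ at $y$. Throughout, $U$ is an open ball, and $C$ denotes constants that may change from line to line. A continuous function $f$ is a *selection* of $g_1,\dots,g_m$ on a set if $f(x)\in\{g_1(x),\dots,g_m(x)\}$ for all $x$ in that set.

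A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We fix a modulus and let $\varphi(t):=t^q\omega(t)$. Then
$$\varphi(\lambda t)\le\lambda^p\varphi(t)\qquad\forall \lambda\ge1,\ t\ge0. \tag{1}$$
A function $g\in C^q(\mathbb R^n)$ is $C^{q,\omega}$ if $\|D^qg(y)-D^qg(z)\|\le C\omega(\|y-z\|)$ for all $y,z$. In that case, Taylor's theorem gives
$$|g(w)-T_yg(w)|\le C\varphi(\|w-y\|)\qquad\forall y,w\in\mathbb R^n. \tag{2}$$
For $\omega(t)=t^\alpha$ with $\alpha\in(0,1]$, we write $C^{q,\alpha}$. The cubic estimate of [1] corresponds to $q=2$ and $\alpha=1$.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is continuous, and it is $q$ times differentiable on a dense set.

**Definition 1.** A *jet* is a pair $a=(y_a,P_a)$ of a base point $y_a\in\mathbb R^n$ and a polynomial $P_a$ of degree at most $q$. For $V\subseteq\mathbb R^n$, let $\mathcal J^qf(V)$ be the set of jets based in $V$ that are limits of jets $(y^i,T_{y^i}f)$, where $f$ is $q$ times differentiable at each $y^i$. The *$\varepsilon$-jet* and the *model* are
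$$\mathcal J^q_\varepsilon f(x):=\mathcal J^qf(B_\varepsilon(x)),\qquad \mathcal T_{x,\varepsilon}(z):=\sup\{P(z):(y,P)\in\mathcal J^q_\varepsilon f(x)\}.$$

For $q=2$ these are the objects of [1], with a polynomial in place of its coefficients. Every $(y,P)\in\mathcal J^qf(V)$ satisfies $P(y)=f(y)$.

Two jets $a,b$ are called *$M$-compatible* if
$$|P_a(w)-P_b(w)|\le M\varphi(\|w-y_a\|+\|w-y_b\|)\qquad\forall w\in\mathbb R^n. \tag{3}$$
Let $r=\|y_a-y_b\|$. Up to a factor in $M$ that depends only on $n$ and $q$, condition (3) is equivalent to Whitney's condition
$$\|D^j(P_a-P_b)(y_a)\|\le M\omega(r)\,r^{q-j}\qquad\forall j\in\{0,\dots,q\}. \tag{4}$$
Indeed, (4) implies (3) by expansion around $y_a$. For $r>0$, the converse follows by rescaling $B_r(y_a)$ to the unit ball and using the equivalence of norms on polynomials of degree at most $q$. For $r=0$, both conditions mean that $P_a=P_b$.

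We use the *Whitney–Glaeser theorem* ([9, 10], see also [17], Chapter VI) in the following form. If $E$ is a set of pairwise $M$-compatible jets with bounded base points, then there is a $C^{q,\omega}$ function $G$ with $T_yG=P$ for all $(y,P)\in E$.

We also need two elementary lemmas. The first is a variant of [1], Lemma 4. The second goes back to Whitney [18].

**Lemma 1.** *Let $V$ be open, and let $f$ be a selection on $V$ of $g_1,\dots,g_m\in C^q(V)$. Then for every $(y,P)\in\mathcal J^qf(V)$, there is some $k$ with $P=T_yg_k$.*

*Proof.* First let $f$ be $q$ times differentiable at $y$, and let $P=T_yf$. Assume that $P\ne T_yg_k$ for all $k$. Then there is a direction $v$ such that none of the polynomials $t\mapsto(T_yg_k-P)(y+tv)$ is zero. For small $t>0$, each of them has absolute value at least $t^q/C$. Since $f-P$ and $g_k-T_yg_k$ are $o(t^q)$ at $y+tv$, we get $f(y+tv)\neq g_k(y+tv)$ for all $k$, a contradiction. For a limit of such jets, pass to a subsequence along which $k$ is constant. ∎

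**Lemma 2.** *Let $g$ be $C^q$ near a path of length $\ell$ from $y$ to $z$. If $\|D^qg-D^qg(y)\|\le\eta$ on the path, then $\|D^j(T_zg-T_yg)(z)\|\le\eta\ell^{q-j}$ for all $j\le q$.*

*Proof.* The derivatives of $h:=g-T_yg$ up to order $q$ vanish at $y$. Repeated integration gives $\|D^jh\|\le\eta\ell^{q-j}$ along the path for $j=q,q-1,\dots,0$. ∎

## 3 Characterization through the ε-jet

We consider two conditions on $f$ and $U$.

- **(O)** There is some $K\ge0$ such that $P(z)-f(z)\le K\varphi(\|z-y\|)$ for all $(y,P)\in\mathcal J^qf(U)$ and $z\in U$.
- **(P$_m$)** There is some $M>0$ such that among any $m+1$ distinct elements of $\mathcal J^qf(U)$, two are $M$-compatible.

The one-sided condition (O) is the error estimate of the model in another form. It holds on every ball if and only if, for every bounded set $V$ and every $\varepsilon'>0$, there is some $K$ with
$$\sup_{z\in B_\varepsilon(x)}\big(\mathcal T_{x,\varepsilon}(z)-f(z)\big)\le K\varphi(\varepsilon)\qquad\forall x\in V,\ \varepsilon\in(0,\varepsilon']. \tag{5}$$
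For one direction, use $\|z-y\|\le2\varepsilon$ and (1). For the other, take $x=y$ and $\varepsilon=\|z-y\|$.

### 3.1 Splitting a set of jets

In graph-theoretic terms, (P$_m$) bounds the clique number of the graph of incompatible pairs. We need a bound for the chromatic number. The next theorem provides one, at the price of a larger compatibility constant.

**Theorem 3.** *Let $X$ be a set of jets such that among any $m+1$ distinct elements, two are $M$-compatible. Then $X$ is the union of*
$$N:=(n+1)(m-1)+1$$
*sets, each consisting of pairwise $\Lambda M$-compatible jets. The constant $\Lambda$ depends only on $n$, $m$ and $q$.*

*Proof.* We remove one compatible class for each color $c\in\{1,\dots,N\}$, using a different grid each time. If a jet is left over, we go through the colors in reverse and collect pairwise incompatible jets. All but $n(m-1)$ colors will contribute a new one.

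Replacing $\omega$ by $M\omega$, we may assume that $M=1$. Define
$$\beta:=N+2,\quad A:=2m\,3^p,\quad \Gamma:=6m\sqrt n\,\beta^2,\quad \Theta:=2A\,9^p(1+2\Gamma)^p,\quad \Lambda_i:=\Theta^i .$$
We prove the theorem with $\Lambda=\Lambda_{N+2}$.

**Part 1: Distances and grids.** Let $\delta(a,b):=\|y_a-y_b\|$. For $s\in[0,\infty)$, let $d_s(a,b)$ be the smallest $L\ge0$ such that
$$|P_a(w)-P_b(w)|\le L\,\varphi(s+\|w-y_a\|+\|w-y_b\|)\qquad\forall w\in\mathbb R^n,$$
and let $d_s(a,b):=\infty$ if there is no such $L$. Thus $a$ and $b$ are $L$-compatible if and only if $d_0(a,b)\le L$. The function $s\mapsto d_s(a,b)$ is nonincreasing and right-continuous. From (1) and the triangle inequality, we obtain
$$d_s(a,b)\le(1+\lambda)^p\,d_t(a,b)\qquad\text{if } t\le\lambda\,(s+\delta(a,b)), \tag{6}$$
$$d_s(a_0,a_l)\le3^p\sum_{i=1}^l d_s(a_{i-1},a_i)\qquad\text{if }\delta(a_i,a_j)\le s\text{ for all }i,j. \tag{7}$$

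For a color $c$ and $k\in\mathbb Z$, let $H_{c,k}:=\beta^k\big(\mathbb Z+\frac{c}{N+1}\big)$. Cutting every coordinate axis at $H_{c,k}$ divides $\mathbb R^n$ into half-open cubes, which we call *cells of color $c$*. Since $\beta\equiv1\pmod{N+1}$, we have $H_{c,k+1}\subseteq H_{c,k}$. Hence two cells of the same color are nested or disjoint.

Let $\rho_c(a,b)$ be the infimum of the diameters of the cells of color $c$ that contain $y_a$ and $y_b$. It is finite, because the cells containing the origin exhaust $\mathbb R^n$. Moreover, $\rho_c\ge\delta$, and $\rho_c$ satisfies the ultrametric inequality $\rho_c(a,b)\le\max(\rho_c(a,e),\rho_c(e,b))$.

For every $y\in\mathbb R^n$ and $t\ge0$, all but at most $n$ colors $c$ satisfy
$$\rho_c(a,b)\le2\sqrt n\,\beta^2t\qquad\text{whenever }y_a,y_b\in B_t(y). \tag{8}$$
This is trivial for $t=0$. For $t>0$, choose $k$ with $\beta^{k-2}<2t\le\beta^{k-1}$. The sets $H_{1,k},\dots,H_{N,k}$ have mutual distance greater than $\beta^{k-1}$, so each coordinate projection of $B_t(y)$ meets at most one of them. For all remaining colors, $B_t(y)$ lies in one cell of side length $\beta^k$.

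**Part 2: A graph for each color.** Call a chain $a=a_0,\dots,a_l=b$ in $X$ *$s$-admissible* if
$$\rho_c(a_{i-1},a_i)\le s\quad\text{and}\quad d_s(a_{i-1},a_i)\le\Lambda_c\qquad\forall i.$$
Let $\sigma_c(a,b)\in[0,\infty]$ be the infimum of all $s>0$ for which such a chain exists. Then $\sigma_c\ge\rho_c$, and $\sigma_c$ satisfies the ultrametric inequality. Let $G_c$ be the graph on $X$ in which $a$ and $b$ are adjacent if $\sigma_c(a,b)>\rho_c(a,b)$. We claim that
$$a,b\text{ adjacent}\ \Longrightarrow\ d_0(a,b)>\Lambda_c, \tag{9}$$
$$a,b\text{ not adjacent}\ \Longrightarrow\ d_s(a,b)\le A\Lambda_c\quad\forall s\ge\rho_c(a,b). \tag{10}$$
If $d_0(a,b)\le\Lambda_c$, then the one-step chain is $s$-admissible for all $s>\rho_c(a,b)$. This proves (9).

For (10), let $s>\rho_c(a,b)=\sigma_c(a,b)$ and take a shortest $s$-admissible chain. Any two of its members have $\rho_c\le s$. By minimality, any two of $a_0,a_2,a_4,\dots$ therefore have $d_0\ge d_s>\Lambda_c\ge1$. There are at most $m$ of them, so $l<2m$, and (7) yields $d_s(a,b)\le A\Lambda_c$. The case $s=\rho_c(a,b)$ follows by right-continuity.

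Next, $G_c$ has no induced path on four vertices. In such a path, both the edges and the non-edges connect the four vertices. By the ultrametric inequality, we would get
$$\max_{\text{edges}}\sigma_c\le\max_{\text{non-edges}}\sigma_c=\max_{\text{non-edges}}\rho_c\le\max_{\text{edges}}\rho_c<\max_{\text{edges}}\sigma_c .$$
This has the following well-known consequence.

$(*)$ *Let $S$ be maximal among the subsets of $Y\subseteq X$ that are independent in $G_c$. Let $Z\subseteq Y\setminus S$ be a finite, nonempty clique. Then some $b\in S$ is adjacent to all elements of $Z$.*

To see this, choose $b\in S$ with the largest number of neighbors in $Z$. Assume that some $a'\in Z$ is not adjacent to $b$. By maximality of $S$, it has a neighbor $b'\in S$. By the choice of $b$, some $a\in Z$ is adjacent to $b$ but not to $b'$. Then $b,a,a',b'$ is an induced path, which is impossible.

**Part 3: The classes.** Let $Y_1:=X$. For $c=1,\dots,N$, use Zorn's lemma to choose a maximal $G_c$-independent subset $S_c$ of $Y_c$, and set
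$$X_c:=\{b\in S_c: d_0(b,b')\le\Lambda_{N+2}\ \ \forall b'\in S_c\},\qquad Y_{c+1}:=Y_c\setminus X_c .$$
The elements of $X_c$ are pairwise $\Lambda_{N+2}$-compatible. It remains to show that $Y_{N+1}=\emptyset$.

**Part 4: Good colors.** Define two radii with values in $[0,\infty]$ by
$$r(a,b):=\delta(a,b)+\inf\{s\ge0:d_s(a,b)\le\Lambda_{N+1}\},$$
$$r'(a,b):=\delta(a,b)+\inf\{s\ge0:d_s(a,b)\le A\Lambda_{N+1}\}.$$
Call a color $c$ *good* for $Z\subseteq X$ if, for all distinct $a,b\in Z$ and all $e\in X$,
$$\delta(b,e)\le r'(a,b)\ \Longrightarrow\ \rho_c(b,e)\le\Gamma\,r(a,b). \tag{11}$$
A color that is good for $Z$ is good for all subsets of $Z$. We claim that if $1\le|Z|\le m$, then all but at most $n(m-1)$ colors are good for $Z$.

Build a spanning tree on $Z$ by Kruskal's algorithm for the weights $r$. Then every edge on the tree path between $a$ and $b$ has weight at most $r(a,b)$. For each tree edge of finite weight $t$, pick an endpoint $u$ and discard the colors for which (8) fails on the ball $B_{3mt}(y_u)$. At most $n(m-1)$ colors are discarded.

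Let $c$ be one of the other colors, and let $a,b\in Z$ be distinct. If $r(a,b)=\infty$, then (11) is trivial. Otherwise, let $t\le r(a,b)$ be the largest weight on the tree path from $a$ to $b$, and let $u$ be the endpoint picked for an edge of that weight on the path. The base points on the path have mutual distances at most $mt$, and each of its edges has $d_{mt}\le\Lambda_{N+1}$. By (7) we get $d_{mt}(a,b)\le A\Lambda_{N+1}$, so $r'(a,b)\le2mt$. If $\delta(b,e)\le r'(a,b)$, then $y_b,y_e\in B_{3mt}(y_u)$, and (8) gives $\rho_c(b,e)\le\Gamma t\le\Gamma r(a,b)$. This proves the claim.

**Part 5: A good color contributes a new jet.** Call a set *$L$-separated* if $d_0>L$ for all pairs of distinct elements. Let $Z\subseteq Y_{c+1}$ be finite, nonempty and $\Lambda_{c+1}$-separated, and let $c$ be good for $Z$. We show that some element of $Y_c$ has $d_0>\Lambda_c$ to all elements of $Z$. Such an element cannot belong to $Z$.

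We first claim that for distinct $a,b\in Z$,
$$d_s(a,b)>2A\,3^p\Lambda_c\qquad\text{for all finite }s\le\Gamma r(a,b). \tag{12}$$
Let $s_0$ be the infimum in the definition of $r(a,b)$. Set $s':=s_0/2$ if $s_0<\infty$, and $s':=s$ otherwise. Then $d_{s'}(a,b)>\Lambda_{c+1}$. For $s_0=0$ this holds because $Z$ is separated, and for $s_0>0$ it holds because $s'<s_0$ and $\Lambda_{N+1}\ge\Lambda_{c+1}$. Since $s\le2\Gamma(s'+\delta(a,b))$, inequality (6) gives $d_s(a,b)>(1+2\Gamma)^{-p}\Lambda_{c+1}$. This implies (12).

Taking $e=a$ in (11) shows that $\rho_c(a,b)\le\Gamma r(a,b)$. By (10) and (12), $Z$ is therefore a clique of $G_c$. If $Z\cap S_c=\emptyset$, then $(*)$ and (9) provide the desired element.

Otherwise, let $b\in Z\cap S_c$. Since $b\notin X_c$, there is some $b'\in S_c$ with $d_0(b,b')>\Lambda_{N+2}$. We show that $b'$ is the desired element. Assume that $d_0(a,b')\le\Lambda_c$ for some $a\in Z$. Then $a\ne b$, and there are two cases.

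If $\delta(b,b')>r'(a,b)$, let $s:=2\delta(b,b')$. The base points of $a,b,b'$ have mutual distances at most $s$, and $d_s(a,b)\le A\Lambda_{N+1}$. By (6) and (7),
$$d_0(b,b')\le3^pd_s(b,b')\le9^p(A\Lambda_{N+1}+\Lambda_c)\le\Lambda_{N+2}.$$
This contradicts the choice of $b'$.

If $\delta(b,b')\le r'(a,b)$, let $s:=\max(\rho_c(a,b),\rho_c(b,b'))$. The three base points again have mutual distances at most $s$, and $s\le\Gamma r(a,b)$ by (11). As $b$ and $b'$ are not adjacent, (7) and (10) give
$$d_s(a,b)\le3^p(\Lambda_c+A\Lambda_c)\le2A\,3^p\Lambda_c .$$
This contradicts (12).

**Part 6: Counting.** Assume that there is some $a_0\in Y_{N+1}$, and let $Z_{N+1}:=\{a_0\}$. For $c=N,\dots,1$, define $Z_c$ as follows. If $c$ is good for $Z_{c+1}$, add to $Z_{c+1}$ the element from Part 5. Otherwise, let $Z_c:=Z_{c+1}$. By induction, $Z_c$ is a $\Lambda_c$-separated subset of $Y_c$. In particular, $|Z_1|\le m$.

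By Part 4, at least $N-n(m-1)=m$ colors are good for $Z_1$. Each such color $c$ is good for $Z_{c+1}\subseteq Z_1$, so it has added an element. Hence $|Z_1|\ge m+1$, a contradiction. ∎

### 3.2 Construction of the selection functions

Each class from Theorem 3 extends to a smooth function. To represent $f$ as a maximum, we need extensions that stay below $f$.

**Lemma 4.** *Assume that $f$ satisfies Assumption 1 and (O) on $U$. Let $E\subseteq\mathcal J^qf(U)$ be a nonempty set of pairwise $M$-compatible jets. Then there is a $C^{q,\omega}$ function $g$ with $g\le f$ on $U$ and $T_yg=P$ for all $(y,P)\in E$.*

*Proof.* Let $G$ be a Whitney–Glaeser extension of $E$. Let $F$ be the closure of the set of base points of $E$, and let $\Delta:=\operatorname{dist}(\cdot,F)$. By (2) and (O), we have $G(z)\le f(z)+C\varphi(\|z-y\|)$ for all $z\in U$ and $(y,P)\in E$. Hence
$$G\le f+C\varphi(\Delta)\quad\text{on }U. \tag{13}$$

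Let $(\psi_i)_i$ be a Whitney partition of unity on $\mathbb R^n\setminus F$ ([17], Section VI.1). Its supports have bounded overlap. There are numbers $l_i$, uniformly comparable to $\Delta$ on the support of $\psi_i$, such that $\|D^j\psi_i\|\le Cl_i^{-j}$ for $j\le q+1$. Let $h:=\sum_i\varphi(l_i)\psi_i$ outside $F$ and $h:=0$ on $F$. By (1), outside $F$ we have
$$h\ge\varphi(\Delta)/C,\qquad\|D^jh\|\le C\omega(\Delta)\Delta^{q-j}\quad\forall j\le q+1 .$$
Thus $h$ is $C^q$, and its derivatives up to order $q$ vanish on $F$.

To see that $h$ is $C^{q,\omega}$, let $\Delta(z)\le\Delta(y)$ and $t:=\|y-z\|$. If $t\ge\Delta(y)/2$, then $D^qh(y)$ and $D^qh(z)$ both have norm at most $C\omega(t)$. Otherwise, the mean value inequality bounds their difference by $Ct\,\omega(\Delta(y))/\Delta(y)$. This is at most $C\omega(t)$, because $\omega$ is concave.

By (13), the function $g:=G-C'h$ has the required properties for large $C'$. ∎

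**Theorem 5.** *Assume that $f$ satisfies Assumption 1. Let $m\ge1$ and $N=(n+1)(m-1)+1$.*

*(a) If $f$ is a selection of $m$ functions of class $C^{q,\omega}$ on $U$, then (P$_m$) holds. If $f$ is their maximum on $U$, then (O) holds as well.*

*(b) If (P$_m$) holds, then $f$ is a selection of at most $N$ functions of class $C^{q,\omega}$ on $U$. If (O) holds as well, then $f$ is the maximum of at most $N$ such functions on $U$.*

*Proof.* (a) By Lemma 1, every element of $\mathcal J^qf(U)$ is a jet of some selection function $g_k$. Among $m+1$ elements, two belong to the same $g_k$, and (2) shows that they are compatible with a uniform constant. If $g_k\le f$ on $U$ for all $k$, then (2) also yields (O).

(b) Split $\mathcal J^qf(U)$ by Theorem 3, and extend each nonempty class to a $C^{q,\omega}$ function $g_c$. At every point of $U$ at which $f$ is $q$ times differentiable, $f$ agrees with one of the $g_c$. By density and continuity, the same is true at every point of $U$. If (O) holds, we use the extensions from Lemma 4, which satisfy $g_c\le f$ on $U$. ∎

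On a ball, a $C^q$ function agrees with one of compact support. Finitely many such functions are $C^{q,\omega}$ for a common modulus $\omega$. This gives the following.

**Corollary 6.** *Assume that $f$ satisfies Assumption 1. Then $f$ is a selection on $U$ of finitely many functions in $C^q(\mathbb R^n)$ if and only if (P$_m$) holds for some $m$ and some modulus. It is the maximum on $U$ of finitely many such functions if and only if (P$_m$) and (O) hold for some $m$ and some modulus.*

For $q=2$ and $q=3$, this describes on each ball the representations that are postulated in Assumptions 2 and 4 of [1].

### 3.3 The number of selection functions

One might expect that $m$ functions suffice in Theorem 5(b). However, two smooth pieces can trade places along a closed loop, and this forces the number to grow with the dimension. We use the Lyusternik–Shnirel'man theorem ([19], Theorem 2.1.1): a cover of the sphere $S^k$ by closed sets without antipodal pairs has at least $k+2$ members.

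**Theorem 7.** *Let $q\ge1$, $\omega(t)=t$, $n\ge7$ and $m\ge2$. There is a function $f$ satisfying Assumption 1 such that (O) and (P$_m$) hold on the open unit ball, but every representation of $f$ as a selection of $C^1$ functions near $0$ uses at least*
$$\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\frac{n+2}3\Big\rfloor$$
*functions.*

*Proof.* **Part 1: Construction.** Let $k:=\lfloor(n-4)/3\rfloor\ge1$ and $l:=\lfloor m/2\rfloor$. Write points of $\mathbb R^n$ as
$$(x,v,t)\in\mathbb R^{2k+1}\times\mathbb R^{k+1}\times\mathbb R^{n-3k-2}.$$
The last factor has dimension at least $2$, so it contains distinct unit vectors $\xi_1,\dots,\xi_l$.

By Whitney's embedding theorem, there is a smooth embedding $\iota:\mathbb{RP}^k\to S^{2k}$. Let $\pi$ be the projection from a tubular neighborhood of its image to $\mathbb{RP}^k$. Let $\chi$ be a smooth function on $S^{2k}$ that is supported in this neighborhood and equals $1$ on the image. For $x\ne0$ with $\pi(x/\|x\|)=[e]$, where $e\in S^k$, define up to sign
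$$u(x):=\pm\|x\|^{q+1}\chi(x/\|x\|)\,e .$$
Let $u(x):=0$ for all other $x$. Then
$$f(x,v,t):=|u(x)^\top v|+\max_{j\le l}\xi_j^\top t$$
is well defined and continuous.

By compactness and homogeneity, there is some $\eta\in(0,1/2)$ with the following property. Near each ball $B_{\eta\|x_0\|}(x_0)$ with $x_0\ne0$, the sign can be chosen such that $u$ is smooth and $\psi(x,v,t):=u(x)^\top v$ satisfies
$$\|D^i\psi\|\le C\|x_0\|^{q+1-i}\qquad\forall i\le q+1 \tag{14}$$
for $x\in B_{\eta\|x_0\|}(x_0)$ and $\|v\|\le1$. The constant does not depend on $x_0$. There, $f$ is the maximum of the smooth functions $\pm\psi+\xi_j^\top t$. In particular, Assumption 1 holds.

**Part 2: The conditions (O) and (P$_m$).** Let $U$ be the open unit ball and $y=(x_0,v_0,t_0)\in U$. Every jet of $f$ at $y$ has the polynomial $Q+\xi_j^\top t$ for some $j$, where $Q=\pm T_y\psi$ if $x_0\ne0$ and $Q=0$ if $x_0=0$. For $x_0\neq0$, this is Lemma 1. For $x_0=0$, the first term of $f$ is $O(\|z-y\|^{q+1})$ at points $z$ near $y$. So if $f$ is $q$ times differentiable at $y$, then the maximizing index $j$ is unique and $T_yf=\xi_j^\top t$. Limits of jets are covered by (14). In all cases,
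$$|Q(w)|\le C(\|x_0\|+\|w-y\|)^{q+1}\qquad\forall w\in\mathbb R^n. \tag{15}$$

To prove (O), let $z=(x,v,t)\in U$. If $\|x-x_0\|<\eta\|x_0\|$, apply Taylor's theorem to $\pm\psi$ and use (14). Otherwise $\|x_0\|\le\|z-y\|/\eta$, and (O) follows from (15) and $f(z)\ge\xi_j^\top t$.

Among $m+1\ge2l+1$ jets, three have the same index $j$. Let $x_1,x_2,x_3$ be the first components of their base points, with $x_1$ of largest norm. If $\|x_i-x_1\|<\eta\|x_1\|$ for $i=2,3$, then all three jets come from the same pair $\pm\psi$, and two have the same sign. These two are compatible by (14) and Lemma 2, applied to a segment. Otherwise, $\|x_i\|\le\|x_1\|\le\|x_i-x_1\|/\eta$ for some $i\in\{2,3\}$, and the corresponding two jets are compatible by (15). The constants are uniform, so (P$_m$) holds.

**Part 3: The lower bound.** Let $f$ be a selection of $C^1$ functions $g_1,\dots,g_{N'}$ near $0$. Choose $s>0$ so small that $B_s(0)$ lies in the interior of this neighborhood and each partial gradient $\nabla_tg_i$ takes at most one of the values $\xi_1,\dots,\xi_l$ on $B_s(0)$.

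For $e\in S^k$, let $y_e:=(s\,\iota([e]),0,0)$. For $\lambda>0$, the function $f$ is smooth near $y_e+\lambda(0,e,\xi_j)$, and its gradient at that point tends to $(0,s^{q+1}e,\xi_j)$ as $\lambda\to0$. By Lemma 1 for first-order jets, for each $j$ the closed sets
$$F_{ij}:=\{e\in S^k:\nabla g_i(y_e)=(0,s^{q+1}e,\xi_j)\},\qquad i=1,\dots,N',$$
cover $S^k$. None of them contains an antipodal pair, since $y_{-e}=y_e$. So for each $j$, at least $k+2$ of them are nonempty. By the choice of $s$, for each $i$ at most one $F_{ij}$ is nonempty. Therefore $N'\ge l(k+2)$, which is the claimed bound. ∎

**Remark 1.** The number $m$ controls the sampling scheme of [1]. Let $q=2$ and $\omega(t)=t$, and let (P$_m$) hold on a ball containing $B_\varepsilon(x)$. Algorithm 2 of [1], with parameters $c\in(0,1)$ and $\tau>0$, adds a jet at a point $z\in B_\varepsilon(x)$ only if $f(z)-P(z)>(1-c)\tau\varepsilon$ for all previously sampled jets $(y,P)$ (see the proof of Lemma 11 there). If $(1-c)\tau\ge8M\varepsilon^2$, then evaluating (3) at $w=z$ shows that no two sampled jets are $M$-compatible. Hence at most $m$ jets are sampled.

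This is the pigeonhole argument of [2], Lemma 4.1(b), with $m$ in place of the number of selection functions. By Theorems 5 and 7, the bound $m$ can be smaller than the size of the best representation by a factor of order $n$, but not by more.

## 4 Definable functions

In this section, $f:\mathbb R^n\to\mathbb R$ is continuous and *definable* in an o-minimal structure on the real field [20]. Semialgebraic functions are the main example. We use three published facts.

- **(D1)** For every $k\in\mathbb N$, the function $f$ is $C^k$ on an open, dense, definable set ([20], Chapter 7). In particular, Assumption 1 holds.
- **(D2)** Every definable set is a finite union of *quasiconvex* sets $S$. This means that any $y,z\in S$ are joined by a path in $S$ of length at most $C\|y-z\|$ [16].
- **(D3)** A compact definable set is the image of a finite simplicial complex under a definable homeomorphism. The homeomorphism can be chosen such that a given definable subset is a union of images of open simplices ([20], Chapter 8).

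### 4.1 A converse of the error estimate

At even orders, the pigeonhole condition comes for free.

**Theorem 8.** *Let $f$ be continuous and definable, let $q$ be even, and let $\omega(t)=t$. Then (O) holds on $U$ if and only if $f$ is the maximum of finitely many $C^{q,1}$ functions on $U$.*

*In particular, the second-order model satisfies the cubic error estimate (5) if and only if, on every ball, $f$ is the maximum of finitely many $C^{2,1}$ functions.*

*Proof.* One direction is Theorem 5(a). For the other, assume (O). By (D1), $f$ is $C^{q+1}$ on an open, dense, definable subset $V$ of $U$. Let $y\in V$ and $\|v\|=1$. Inserting $z=y+tv$ into (O) and letting $t\searrow0$ gives
$$D^{q+1}f(y)[v,\dots,v]\ge-(q+1)!\,K .$$
Since $q+1$ is odd, replacing $v$ by $-v$ yields the corresponding upper bound. By polarization, $D^{q+1}f$ is bounded on $V$.

By (D2), $V$ is a finite union of nonempty quasiconvex sets $S_i$. Along a path in $S_i$ of length $\ell$, the derivative $D^qf$ varies by at most $C\ell$. By Lemma 2 and (4), the jets $(y,T_yf)$ with $y\in S_i$ are pairwise compatible with a uniform constant. Lemma 4 yields $C^{q,1}$ functions $g_i$ with $g_i\le f$ on $U$ and $g_i=f$ on $S_i$. Thus $f=\max_ig_i$ on $V$, and hence on $U$ by continuity. ∎

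**Remark 2.** (a) The class $C^{2,1}$ cannot be replaced by the class $C^3$ that is used in [1]. The function $f(x)=-|x|^3$ is $C^{2,1}$, so its model has cubic error. A $C^3$ function that agrees with $f$ along a sequence $x^i\searrow0$ equals $-x^3+o(x^3)$. It therefore exceeds $f$ just to the left of $0$.

(b) For definable $f$, Theorems 8 and 5(a) show that the cubic estimate implies (P$_m$) on each ball, for some $m$. So the cubic estimate alone already gives the uniform bound on the number of samples in Remark 1.

Theorem 8 covers the cases in which the exponent $q+\alpha$ of the error is an odd integer. In dimension at least three, there are no others.

**Theorem 9.** *Let $n\ge3$, $q\ge1$ and $\omega(t)=t^\alpha$ with $\alpha\in(0,1]$. Assume that $q+\alpha$ is not an odd integer. Then there is a continuous semialgebraic function that satisfies (O) on a ball around $0$, but is not a selection of finitely many $C^q$ functions near $0$.*

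*Proof.* By Lemma 1, it suffices to find $f$ such that (O) holds and $\mathcal J^q_0f(0)$ is infinite. Since the inequality in (O) passes to limits, we only need to check it at points of $q$-fold differentiability. By assumption, $q$ is odd or $\alpha<1$.

**Part 1: Odd $q$.** Let $f(z):=\|z\|^q$, which is not $q$ times differentiable at $0$. For a suitable multiple $\mu$ of the surface measure on $S^{n-1}$, we have $f(z)=\int|e^\top z|^q\,d\mu(e)$. For $y\ne0$, define the polynomial
$$P_y(z):=\int\operatorname{sign}(e^\top y)\,(e^\top z)^q\,d\mu(e).$$
Since $q$ is odd,
$$f(z)-P_y(z)=2\int_{\{(e^\top y)(e^\top z)<0\}}|e^\top z|^q\,d\mu(e)\ge0 .$$
On the domain of integration, $|e^\top z|$ and $|e^\top y|$ are at most $\|z-y\|$. In particular, its measure tends to $0$ as $z\to y$. So the integral is $o(\|z-y\|^q)$, which shows that $P_y=T_yf$. Hence (O) holds with $K=0$.

The polynomial $P_y$ depends only on $y/\|y\|$, so $(0,P_y)\in\mathcal J_0^qf(0)$. For distinct unit vectors $y$ and $z$, we have $P_y(z)<f(z)=P_z(z)$. Thus $\mathcal J_0^qf(0)$ is infinite.

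**Part 2: $\alpha<1$.** Choose an integer $L$ with $(1-\alpha)(L-q)\ge q+1$. For $(x,v)\in\mathbb R^{n-1}\times[-1,1]$, let
$$g(x,v):=\|x\|^L+v^qh(x),\qquad f(x,v):=\max(2|v|,\,g(x,v)),$$
where $h(x):=x_1/\|x\|$ and $h(0):=0$. Extend $f$ to $|v|>1$ by $f(x,v):=f(x,v/|v|)$. Since $g\le\|x\|^L+|v|$, the function $f$ is continuous. It equals $2|v|$ near the points $(0,v)$ with $0<|v|<1$, and it is not differentiable at $0$.

Let $U$ be the open ball of radius $1/2$ around $0$. By Lemma 1, we only have to consider $P=T_yg$ at points $y=(x_0,v_0)\in U$ with $r:=\|x_0\|>0$ and $g(y)=f(y)$. At such points, $|v_0|\le r^L$. Let $z=(x,v)\in U$ and $t:=\|z-y\|\le1$.

If $r\ge2t^{1-\alpha}$, then $t\le r/2$. On the segment from $y$ to $z$, the first component has norm at least $r/2$, and the second has absolute value at most $2r$. Hence $\|D^{q+1}g\|\le C/r$ on the segment, and
$$P(z)\le g(z)+Ct^{q+1}/r\le f(z)+Ct^{q+\alpha}.$$

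Now let $r<2t^{1-\alpha}$. Except for $\partial_v^qg(y)=q!\,h(x_0)$, all partial derivatives of $g$ at $y$ of order at most $q$ are $O(r^{L-q})$. Therefore
$$P(z)\le|v-v_0|^q+Cr^{L-q}\le|v|+Cr^{L-q}\le f(z)+Ct^{q+1}.$$
This proves (O).

Finally, $f=g$ near each point $y=(x_0,0)$ with $x_0\ne0$. As $x_0\to0$ along a ray, $T_yf$ tends to $h(x_0)v^q$. Hence $(0,\lambda v^q)\in\mathcal J_0^qf(0)$ for all $\lambda\in[-1,1]$. ∎

### 4.2 Finite 0-jets

For definable functions, piecewise smoothness can be checked point by point.

**Theorem 10.** *Let $f$ be continuous and definable, and let $q\ge1$. The following are equivalent.*

*(a) On every ball, $f$ is a selection of finitely many functions in $C^q(\mathbb R^n)$.*

*(b) The set $\mathcal J^qf(U)$ is bounded for every ball $U$, and $\mathcal J^q_0f(x)$ is finite for every $x$.*

*Proof.* Lemma 1 shows that (a) implies (b). Assume (b), and let $V$ be an open, dense, definable subset of $U$ on which $f$ is $C^q$. Triangulate $\overline U$ compatibly with $V$, using (D3). Consider the images $S\subseteq V$ of open $n$-simplices. There are finitely many, and their union is dense in $U$.

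Let $x\in\overline S$. Since simplices are convex, $x$ has a decreasing neighborhood basis in $\overline S$ whose members meet $S$ in connected sets. So the set of limits of $T_yf$, as $y\to x$ within $S$, is a decreasing intersection of nonempty, compact, connected sets. It is therefore nonempty and connected. It is also finite by (b), so it is a single point. Consequently, $D^qf|_S$ extends continuously to the compact set $\overline S$.

Choose a modulus of continuity $\omega$ that is valid for all these extensions. By (D2), split each $S$ into finitely many quasiconvex sets. By Lemma 2, the jets $(y,T_yf)$ over each of these sets are pairwise compatible for the modulus $\omega$, with a uniform constant. Their Whitney–Glaeser extensions represent $f$ as a selection on a dense subset of $U$, and hence on $U$. ∎

For $q=1$, this says that a locally Lipschitz definable function is piecewise $C^1$ if and only if it has finitely many limiting gradients at each point.

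Definability cannot be dropped from Theorem 8 or Theorem 10. The following example also shows that (P$_m$) cannot be replaced by the requirement that a bounded number of jets gives a good model on each $\varepsilon$-ball.

**Example 1.** Let $n=1$, $q=2$, $t_i:=2^{-4^i}$ and
$$f(x):=\sum_{i\ge1}\sqrt{t_i}\,\max(x-t_i,0).$$
This function is convex and Lipschitz. It is twice differentiable exactly outside $\{0,t_1,t_2,\dots\}$, and there $f''=0$. All its jets are affine minorants, so the model has error zero. Each $0$-jet has at most two elements.

Moreover, two jets always give cubic accuracy. If $B_\varepsilon(x)$ contains at most one of the points $t_i$, then two jets reproduce $f$ on this ball. Otherwise, let $t_i$ be the largest one in the ball. Then $t_i\le4\varepsilon$, and the maximum of the two one-sided tangents at $t_i$ differs from $f$ on the ball by at most
$$2\varepsilon\sum_{j>i}\sqrt{t_j}\le4\varepsilon t_i^2\le64\varepsilon^3 .$$

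Nevertheless, $f$ is not a selection of finitely many $C^2$ functions near $0$. By Lemma 1, one selection function $g$ would satisfy $g'(2t_i)=f'(2t_i)\in[\sqrt{t_i},2\sqrt{t_i}]$ for infinitely many $i$. Then $g'(0)=0$ and $g'(2t_i)/(2t_i)\to\infty$ along these indices, which is impossible.

## 5 Conclusion

The existence of finitely many smooth selection functions is a property of the $\varepsilon$-jets. The pigeonhole condition determines their minimal number up to a factor of at most $n+1$, and a factor of order $n$ does occur. Among definable functions, the cubic error estimate of [1] holds exactly for those that are finite maxima of $C^{2,1}$ functions on every ball.

Several questions remain open.

- The bounds in Theorems 5 and 7 differ asymptotically by a factor of $6$. We do not know the exact worst-case number of selection functions.
- Our constant $\Lambda$ in Theorem 3 has size $(2mn)^{O(qmn)}$. It may be possible to reduce it substantially by allowing more classes.
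- For even $q$ and $\alpha<1$, the example in Theorem 9 needs three variables. We have not decided whether one exists in fewer.
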